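# Information Bottleneck for Gamma Variables, and a Classification of Exponential Solutions

Claude

*Autonomous unpublished manuscript*

## Abstract

For jointly Gaussian variables the information bottleneck (IB) has a closed-form solution, which gains dimensions one at a time as the tradeoff parameter $\beta$ grows. We give a second continuous model with a complete solution. Its relevance variable is an invertible linear mixture of independent gamma variables. Its source is an invertible linear mixture of the same variables, each with exponential noise of the same scale added. For every $\beta>1$ we find the optimum over all encoders, prove that it is essentially unique, and compute the information curve. The optimal representation is continuous, and its dimension increases at exactly the critical points of the Gaussian model with the same covariance. The encoder raises each active canonical coordinate to a power fixed by $\beta$ and then samples a tilted stable law.

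We then prove a converse, for stationary points with a $k$-dimensional representation whose decoders form a $k$-parameter exponential family. We assume that the statistics are smooth monotone functions of fixed coordinates with a regular joint density. If such solutions exist on an interval of $\beta$, then up to monotone changes of these coordinates the channel between them is a product of a Gaussian channel and uniform channels. For scalar variables, if the solutions also reach the origin of the information curve, then the pair is Gaussian or gamma up to monotone changes of variables.

**Keywords:** Information Bottleneck, Gamma Variables, Exponential Families, Lévy Processes, Dimensionality Reduction

## 1. Introduction

A good representation of data keeps what matters for a task and discards the rest. The information bottleneck (Tishby et al., 1999) makes this precise. For a source $X$ and a relevance variable $Y$, it seeks an encoder $p(t|x)$ that solves

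$$\min_{p(t|x)}\ \mathcal L,\qquad \mathcal L= I(X;T)-\beta I(T;Y). \tag{1}$$

Much of what is understood about (1) for continuous variables comes from one example. Chechik, Globerson, Tishby and Weiss (2005) solved it for jointly Gaussian $X$ and $Y$. The optimal $T$ is a noisy projection of $X$ on its leading canonical directions, and a new direction enters at each of a sequence of critical values of $\beta$.

These authors expected such dimension transitions to occur for other distributions. They also conjectured that the IB equations could be reduced to equations for a few parameters in other exponential families. Two decades later, the known exact solutions are still essentially the discrete and the Gaussian ones (Zaidi et al., 2020; Park et al., 2026). The most direct generalization fails: for non-Gaussian stable variables, stable linear encoders are strictly suboptimal (Park et al., 2026).

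This paper asks which other distributions have a solution of the Gaussian kind. We first show that there is one. Its scalar form is $X=Y+E$, with $Y$ gamma and $E$ exponential, as for two consecutive arrival times of a Poisson process. Linear mixtures of such pairs have an explicit optimal encoder at every $\beta$, a cascade of dimension transitions, and a closed-form information curve. The model is not a reparametrized Gaussian, since its joint law is not equivalent to the product of its marginals.

We then explain why these two models are special. At a single value of $\beta$, exponential-family solutions are plentiful, because every Lévy process with exponential moments provides one. Each solution, however, forces a translation symmetry on the channel $p(y|x)$, and different values of $\beta$ force different symmetries. When the solutions act on fixed regular coordinates, as they do in both models, only the Gaussian channel and the channel of the gamma model have enough symmetry.

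Section 2 defines the model. Section 3 states its solution, and Section 4 proves it. Section 5 computes the information curve. Section 6 gives the classification, and Section 7 discusses earlier work.

## 2. Gamma Information Bottleneck

All variables take values in standard Borel spaces, and logarithms are natural. We write $P$ for the law of $X$ and $W$ for the channel $p(y|x)$. If $X$ has law $q$, then $q\otimes W$ is the joint law and $qW$ is the law of $Y$. The minimum in (1) is over all Markov chains $Y-X-T$ with $I(X;T)<\infty$. We call $p(x|t)$ a *posterior* and $p(y|t)$ a *decoder*.

For $\beta\le1$ a constant $T$ is optimal. We therefore take $\beta>1$ and set

$$b=\frac1{\beta-1},\qquad\text{so that}\qquad \beta b=b+1 .$$

Let $G_c$ denote a gamma variable with shape $c$ and unit scale. Fix $a_1\ge\dots\ge a_n>0$ and invertible $n\times n$ matrices $M_x,M_y$. The *gamma model* is

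$$Y_i\sim G_{a_i},\qquad X_i=Y_i+E_i,\qquad X=M_x(X_1,\dots,X_n)^{\mathsf T},\qquad Y=M_y(Y_1,\dots,Y_n)^{\mathsf T}, \tag{2}$$

where the $E_i$ are unit exponentials and all the $Y_i$ and $E_i$ are independent. The pair $(X_i,Y_i)$ has density $y^{a_i-1}e^{-x}/\Gamma(a_i)$ on $0<y<x$. Thus, given $X_i$, the variable $Y_i^{a_i}$ is uniform on $(0,X_i^{a_i})$. We call the channel $y\sim\mathrm{Unif}(0,x)$ the *uniform channel*.

Let $\Sigma_{x|y}=\Sigma_x-\Sigma_{xy}\Sigma_y^{-1}\Sigma_{yx}$. For model (2),

$$\Sigma_{x|y}\Sigma_x^{-1}=M_x\,\mathrm{diag}(\lambda_i)\,M_x^{-1},\qquad \lambda_i=\frac1{1+a_i}.$$

The rows $\mathbf v_i^{\mathsf T}$ of $M_x^{-1}$ are left eigenvectors of this matrix. Hence the $X_i=\mathbf v_i^{\mathsf T}X$ are canonical coordinates in the sense of canonical correlation analysis.

For $0<\alpha<1$, let $\sigma_\alpha$ be the one-sided stable density on $(0,\infty)$ (Feller, 1971), defined by

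$$\int_0^\infty e^{-zt}\sigma_\alpha(t)\,dt=e^{-z^\alpha},\qquad z\ge0. \tag{3}$$

## 3. The Optimal Encoder

Our first main result solves the gamma model.

**Theorem 3.1** *In model (2), put*

$$\beta_i^c=\frac1{1-\lambda_i}=1+\frac1{a_i},\qquad m_i=(\beta-1)\frac{1-\lambda_i}{\lambda_i}=\frac{a_i}{b},\qquad k=\#\{i:\beta>\beta_i^c\}.$$

*Let $T^*=(T_1,\dots,T_k)$ have conditionally independent coordinates given $X=x$, with densities*

$$p(t_i|x)=m_i\,x_i^{m_i-1}\;t_i\,\sigma_{1/m_i}(t_i)\,\exp\!\big(x_i-t_i x_i^{m_i}\big),\qquad x_i=\mathbf v_i^{\mathsf T}x,\quad t_i>0. \tag{4}$$

*For $k=0$, let $T^*$ be constant. Then:*

1. *$T^*$ minimizes (1) over all encoders.*
2. *$T^*$ has a positive density on $(0,\infty)^k$, and distinct values of $T^*$ have distinct posteriors.*
3. *If $T$ is any minimizer, there is a function $\vartheta$ such that $(X,\vartheta(T))$ has the law of $(X,T^*)$ and $X-\vartheta(T)-T$ is a Markov chain.*

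Every optimal representation is therefore $T^*$, up to relabeling and irrelevant noise. Its dimension is $k$. In particular, no clustering is optimal above the first critical point.

The critical points and the directions are those of the Gaussian model with the same covariance, but $\beta$ acts on the directions differently. In the Gaussian solution it sets a gain for each direction, and here it sets an exponent. As $\beta$ decreases to $\beta_i^c$, the exponent $m_i$ tends to one and the stable law tends to a point mass. The new dimension thus enters continuously.

## 4. Deriving the Optimal Encoder

The proof represents the pair $(X,Y)$, conditioned on $T^*$, as a Lévy process observed at times $\beta$ and $1$. We begin with the inequality that makes this useful.

### 4.1 An inequality for Lévy processes

**Lemma 4.1** *Let $L$ be a Lévy process in $\mathbb R^n$. Reweight its law on $[0,\beta]$ by a density $g(L_\beta)$. Let $D_\tau$ be the divergence of the new law of $L_\tau$ from the old one, and suppose that $D_\beta<\infty$. Then*

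$$\beta D_1\le D_\beta .$$

*Equality holds if $g(z)\propto e^{\theta\cdot z}$. If the coordinates of $L$ are independent gamma processes, equality holds only for such $g$.*

**Proof:** Let $g_\tau(z)=\mathbb E\,g(z+L_{\beta-\tau})$. Take $0\le\tau<\tau+2h\le\beta$, and let $\Delta_1,\Delta_2$ be the increments over $[\tau,\tau+h]$ and $[\tau+h,\tau+2h]$.

Under the old law, $L_\tau,\Delta_1,\Delta_2$ are independent. Relative to that law, the new law of the triple has density $g_{\tau+2h}(L_\tau+\Delta_1+\Delta_2)$. For both $j=1$ and $j=2$, the new law of $(L_\tau,\Delta_j)$ has density $g_{\tau+h}(L_\tau+\Delta_j)$. Hence, under the new law,

$$D_{\tau+2h}-2D_{\tau+h}+D_\tau=I(\Delta_1;\Delta_2\mid L_\tau)\ge0 . \tag{5}$$

The function $\tau\mapsto D_\tau$ is midpoint convex and takes values in $[0,D_\beta]$, so it is convex. Since $D_0=0$, the inequality follows. Equality holds exactly when this function is linear.

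An exponential $g$ keeps the increments independent, so (5) vanishes and equality holds. Conversely, equality implies that (5) vanishes at $\tau=0$, $h=\beta/2$. Appendix A shows that for gamma processes this forces $g$ to be exponential. □

**Proposition 4.2** *Let $Q$ be a law for $X$, and let $S,s$ be one-to-one measurable maps into $\mathbb R^n$. Suppose that under $Q\otimes W$,*

$$(S(X),s(Y))\ \overset{d}{=}\ (L_\beta+R,\ L_1),$$

*where $L$ is a Lévy process and $R$ is independent of $L$. Then*

$$\beta D(qW\|QW)\le D(q\|Q)\qquad\text{whenever } D(q\|Q)<\infty. \tag{6}$$

*Suppose further that $D(P\|Q)<\infty$. Let $T^*$ be an encoder with $I(X;T^*)<\infty$ whose posteriors all have the form $Q_\theta\propto e^{\theta\cdot S}Q$, with $\theta\cdot R=0$ almost surely. Then $T^*$ is optimal. An encoder is optimal if and only if almost all of its posteriors give equality in (6).*

**Proof:** Write $dq/dQ=g\circ S$ and reweight $(L,R)$ by $g(L_\beta+R)$. The new law of $L_1$ is that of $s(Y)$ under $qW$. The process $L$ is reweighted by $\tilde g(L_\beta)=\mathbb E[g(L_\beta+R)\mid L_\beta]$. Lemma 4.1 and Jensen's inequality give

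$$\beta D(qW\|QW)\le\mathbb E[\tilde g\log\tilde g]\le\mathbb E[g\log g]=D(q\|Q). \tag{7}$$

The second step is an equality exactly when $g(L_\beta+R)=\tilde g(L_\beta)$ almost surely. Both steps are equalities for the tilts $Q_\theta$ in the statement.

For an encoder with posteriors $q_T$ we have $I(X;T)=\mathbb E D(q_T\|Q)-D(P\|Q)$, and similarly for $I(T;Y)$. All these terms are finite, so

$$\mathcal L=\mathbb E\big[D(q_T\|Q)-\beta D(q_TW\|QW)\big]-D(P\|Q)+\beta D(PW\|QW).$$

Only the expectation depends on the encoder. Its integrand is nonnegative by (6), and it vanishes for $T^*$. □

### 4.2 Scalar variables

Let $n=1$, $M_x=M_y=1$ and $a>b$, and put $m=a/b$. Differentiating (3) at $z=x^m$ gives

$$\int_0^\infty t\,\sigma_{1/m}(t)\,e^{-tx^m}dt=\frac1m\,x^{1-m}e^{-x},$$

so (4) is a probability density. The joint density of $(X,Y,T^*)$ is

$$\frac{m}{\Gamma(a)}\;y^{a-1}x^{m-1}\,t\,\sigma_{1/m}(t)\,e^{-tx^m},\qquad 0<y<x,\quad t>0 .$$

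In the variables $u=ty^m$ and $w=tx^m$ it factors as

$$\frac{u^{b-1}e^{-w}}{\Gamma(b)}\,\mathbf 1\{0<u<w\}\ \times\ \frac{\Gamma(1+b)}{\Gamma(1+a)}\,t^{-b}\sigma_{1/m}(t). \tag{8}$$

The second factor is the density of $T^*$. The first says that, given $T^*=t$, the pair $(tX^m,tY^m)$ is again a gamma pair, with shape $b$ in place of $a$.

Let $L$ be the gamma process with $L_\tau\sim G_{b\tau}$. Then $L_1\sim G_b$, and $L_\beta-L_1$ is a unit exponential because $(\beta-1)b=1$. The first factor of (8) is therefore the law of $(L_\beta,L_1)$, which is the form required by Proposition 4.2.

### 4.3 The high-dimensional case

We now prove Theorem 3.1. Invertible maps do not change mutual information, so we take $M_x=M_y=I$. Part 2 follows from (8), applied to each active coordinate.

For part 1, define a product law $Q$, the maps $S,s$, and independent coordinates of $L$ and $R$ as follows.

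- If $a_i\ge b$, let $S_i=x_i^{m_i}$ and $s_i=y_i^{m_i}$, and let $S_i\sim G_{b+1}$ under $Q$. Take $L^i_\tau\sim G_{b\tau}$ and $R_i=0$.
- If $a_i<b$, let $S_i=x_i$ and $s_i=y_i$, and let $Q_i=P_i$. Take $L^i_\tau\sim G_{a_i\tau}$ and $R_i\sim G_{1-a_i/b}$.

Under $Q\otimes W$ the pair $(S_i,s_i)$ has the law of $(L^i_\beta+R_i,L^i_1)$. For $a_i>b$ this is (8) at $t=1$. For $a_i\le b$ it holds because the shapes of $L^i_\beta-L^i_1$ and $R_i$ add up to one.

The divergence $D(P\|Q)$ is finite, since gamma variables have finite power moments and logarithmic moments. By (8), the posterior of $T^*$ at $t$ is $Q_\theta$, with $\theta_i=1-t_i$ for $i\le k$ and $\theta_i=0$ otherwise. The information $I(X;T^*)$ is finite; it is computed from (8) in Section 5. Proposition 4.2 now proves part 1.

For part 3, let $T$ be optimal. Almost every posterior of $T$ gives equality in both steps of (7). By Lemma 4.1, its density satisfies

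$$g(L_\beta+R)\propto e^{\theta\cdot L_\beta}$$

for some $\theta$. Thus $\theta\cdot L_\beta$ is a function of $L_\beta+R$. Given $L_\beta+R$, the coordinates of $L_\beta$ are independent, and those with $a_i<b$ are nondegenerate. Hence $\theta_i=0$ whenever $a_i<b$. The posterior therefore has density

$$\prod_{a_i\ge b}\frac{m_i\,t_i^{b+1}}{\Gamma(b+1)}\,x_i^{a_i+m_i-1}e^{-t_ix_i^{m_i}}\ \prod_{a_i<b}p(x_i),$$

where $t_i=(b+1)/\mathbb E[X_i^{m_i}\mid T]$.

These posteriors average to $P$. This prescribes the Laplace transform of the law of $(t_i)$, weighted by $\prod_i t_i^{b+1}$, and so it determines that law. It must be the law of $T^*$, extended by $t_i=1$ when $a_i=b$. Taking $\vartheta(T)=(t_1,\dots,t_k)$ completes the proof. □

## 5. The Gamma Information Curve

Let $\psi=\Gamma'/\Gamma$, and define

$$\omega(c)=1-c\,\psi'(c+1),\qquad c>0.$$

This function is positive, because $\psi'(c+1)=\sum_{j\ge1}(c+j)^{-2}<1/c$.

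**Corollary 5.1** *The information curve of model (2) is traced, for $0<b\le a_1$, by*

$$I(T;Y)=\sum_{a_i>b}\int_b^{a_i}\omega(c)\,dc,\qquad I(X;T)=\sum_{a_i>b}\int_b^{a_i}\Big(1+\frac1c\Big)\omega(c)\,dc. \tag{9}$$

**Proof:** The differential entropy of $\log G_c$ is $H(c)=\log\Gamma(c)-c\psi(c)+c$. By (8), given $T_i$, the variables $\log Y_i$ and $\log X_i$ are translates of $m_i^{-1}\log G_b$ and $m_i^{-1}\log G_{b+1}$. Therefore

$$I(T_i;Y_i)=H(a_i)-H(b)+\log\frac{a_i}b,\qquad I(T_i;X_i)=H(a_i+1)-H(b+1)+\log\frac{a_i}b .$$

The derivative of $H(c)+\log c$ is $\omega(c)$, and that of $H(c+1)+\log c$ is $(1+1/c)\omega(c)$. Summing over the independent coordinates gives (9). As $b$ decreases from $a_1$ to zero, $I(X;T)$ increases continuously from zero to infinity. These optimal points thus make up the whole curve. □

The curve has slope $1/\beta$. It is strictly concave and continuously differentiable, and it is analytic between critical points.

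Equation (9) is a reverse water-filling rule: every shape $a_i$ above the level $b$ is lowered to $b$, and the others are left alone. The Gaussian curve with the same eigenvalues is also given by (9), with $\omega(c)$ replaced by $1/(2+2c)$. The two weights are asymptotically equal for large $c$, but they differ by a factor of two at zero. As $\beta\to\infty$, the gamma representation uses $n\log\beta+O(1)$ nats, and the Gaussian one uses $\frac n2\log\beta+O(1)$.

## 6. Exponential Solutions

We now turn to general $X$ and $Y$. The stationary points of (1) satisfy the self-consistent equation of Tishby et al. (1999),

$$p(t|x)\propto p(t)\exp\big(-\beta D(p(y|x)\,\|\,p(y|t))\big).$$

In both the Gaussian and the gamma model, the decoders form an exponential family with natural parameter $t$. For such decoders the self-consistent equation becomes the second equation of the following definition.

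**Definition 6.1** *An* exponential solution *of order $k$ at $\beta$ is an encoder with $T\in\mathbb R^k$, whose law $\mu$ has a support with nonempty interior, such that*

$$p(dy|t)=e^{t\cdot s(y)-\kappa(t)}\,r(dy),\qquad p(dt|x)=\frac{e^{t\cdot S(x)-\beta\kappa(t)}}{Z(x)}\,\mu(dt),\qquad S(x)=\beta\,\mathbb E[s(Y)\mid X=x]. \tag{10}$$

*Here $r$ is a fixed measure, $\kappa$ and $Z$ are the normalizers, and the conditional expectation is assumed to exist.*

Only stationarity is required, so the results below apply in particular to optimal solutions of this form. After translating $T$, we may assume that the origin is interior to the support of $\mu$ and that $r$ is a probability measure.

### 6.1 One value of the tradeoff parameter

**Lemma 6.2** *For an exponential solution, $Q=P/Z$ is a probability measure, and the posteriors are the tilts $e^{t\cdot S-\beta\kappa(t)}Q$. Under $Q\otimes W$, the variable $N=S(X)-s(Y)$ is independent of $Y$. Near the origin, the cumulant generating functions of $s(Y)$ and $N$ are $\kappa$ and $(\beta-1)\kappa$.*

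**Proof:** Bayes' rule gives the form of the posteriors. Passing a posterior through $W$ gives the decoder. So for $\mu$-almost every $t$ and every measurable $C$,

$$\int e^{t\cdot S(x)}\mathbf 1_C(y)\,d(Q\otimes W)=e^{(\beta-1)\kappa(t)}\int_Ce^{t\cdot s}\,dr .$$

The Laplace transforms involved are finite on a dense subset of a ball around the origin. They are thus finite and continuous on the ball, and the identity holds throughout it. At $t=0$ it shows that $Q$ is a probability measure and that $QW=r$. For other $t$ it then reads $\mathbb E[e^{t\cdot N}\mid Y]=e^{(\beta-1)\kappa(t)}$. □

Conversely, take any Lévy process with exponential moments near the origin. Draw $t$ from a density on a small ball, tilt the process by $t$, and observe $X=L_\beta$ and $Y=L_1$. Since $\mathbb E[L_1\mid L_\beta]=L_\beta/\beta$, the latent variable $t$ is an exponential solution at $\beta$. By Proposition 4.2 it is also optimal. One value of $\beta$ therefore allows many channels.

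### 6.2 Two values of the tradeoff parameter

In the two solved models, the statistics are monotone functions of canonical coordinates that do not depend on $\beta$. We classify the solutions with this structure.

Let $x_1,\dots,x_k$ be real functions of $X$, and let $y_1,\dots,y_k$ be real functions of $Y$. They need not be linear, and no independence is assumed. We call these coordinates *regular* if their joint density is smooth and positive on $\Omega=\prod_j\Omega_j$ and vanishes elsewhere, where

$$\Omega_j=\{(x_j,y_j):\ y_j\in J_j,\ \ c_j(y_j)<x_j<d_j(y_j)\}.$$

Here $J_j$ is an open interval, and $c_j<d_j$ are continuous with values in $[-\infty,\infty]$. For example, every smooth positive density on $\mathbb R^{2k}$ is regular.

An exponential solution of order $k$ is *aligned* with the coordinates if $s_j$ is a smooth function of $y_j$, $S_j$ is a smooth function of $x_j$, and their derivatives never vanish.

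**Theorem 6.3** *Suppose that exponential solutions aligned with the same regular coordinates exist at two distinct values $\beta_1,\beta_2>1$, at least one of them irrational. This holds in particular if they exist on an interval of $\beta$. Then, after strictly monotone changes of the individual coordinates, the channel from $(x_j)$ to $(y_j)$ is the product of*

- *an additive Gaussian noise channel on a subset of the coordinates, and*
- *a uniform channel on each of the remaining coordinates.*

**Proof:** Use the statistics $u=s(y)$ and $w=S(x)$ of the solution at $\beta_1$ as coordinates. By Lemma B.1, under its law $Q\otimes W$ the pair $(u,w)$ has density

$$\rho(u)\,e^{\ell(w-u)}\quad\text{on}\quad\{u\in U,\ w-u\in U\},$$

where $\rho>0$ and $\ell$ are smooth, $U=\prod_jU_j$, and each $U_j$ is $\mathbb R$ or $(0,\infty)$.

The solution at $\beta_2$ has a density of the same form, with the same $U$ and some function $\tilde\ell$, in coordinates $\varphi_j(u_j)$ and $\Phi_j(w_j)$. The maps $\varphi_j,\Phi_j$ are diffeomorphisms of $U_j$. When $U_j=(0,\infty)$, they are equal and increasing.

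*Step 1: the symmetry equation.* Both laws are obtained by reweighting the true joint law by a smooth function of $w$. Hence

$$\ell(w-u)-\tilde\ell(\Phi(w)-\varphi(u))$$

is the sum of a smooth function of $w$ and a smooth function of $u$. Fix $j$ and put $\xi=1/\Phi_j'$ and $\eta=1/\varphi_j'$. The operator $\xi(w_j)\partial_{w_j}+\eta(u_j)\partial_{u_j}$ annihilates $\Phi(w)-\varphi(u)$. Applying it gives

$$\big(\xi(w_j)-\eta(u_j)\big)\,\partial_j\ell(w-u)=A(w)+B(u) \tag{11}$$

for some smooth $A$ and $B$.

Let $F=\partial_j^2\ell$, viewed as a function of $z_j=w_j-u_j$ with the other coordinates fixed. Applying $\partial_{w_j}\partial_{u_j}$ to (11) gives $(\xi-\eta)F'+(\xi'+\eta')F=0$.

Where $F\ne0$, put $\gamma=F'/F$ and divide by $F$. Differentiate the result in $w_j$, and then apply $\partial_{u_j}+\partial_{w_j}$. This produces the three equations

$$(\xi-\eta)\gamma+\xi'+\eta'=0,\qquad(\xi-\eta)\gamma'+\xi'\gamma+\xi''=0,\qquad(\xi'-\eta')\gamma'+\xi''\gamma+\xi'''=0 .$$

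In the third, eliminate $\eta'$ using the first, and then $(\xi-\eta)\gamma'$ using the second. The same calculation can be done with $u_j$ in place of $w_j$. Wherever $F(w_j-u_j)\neq0$, we obtain

$$\xi'''=(\gamma^2-2\gamma')\,\xi',\qquad\eta'''=(\gamma^2-2\gamma')\,\eta'. \tag{12}$$

We shall also use the last equation of (10), for each of the two solutions:

$$w_j=\beta_1\mathbb E[u_j\mid X],\qquad\Phi_j(w_j)=\beta_2\,\mathbb E[\varphi_j(u_j)\mid X]. \tag{13}$$

*Step 2: coordinates with $U_j=\mathbb R$.* Since $e^\ell$ is integrable, there is a line in direction $j$ on which $F$ is not identically zero. Fix such a line.

Suppose that $\xi$ is not constant. Apply (12) at a point $w_j$ with $\xi'(w_j)\ne0$, and let $u_j$ vary. This shows that $\gamma^2-2\gamma'$ equals one constant $c$ on all of $\{F\ne0\}$. Then (12) gives $\xi'''=c\,\xi'$ on $\mathbb R$.

On each component of $\{F\ne0\}$, the function $\zeta=|F|^{-1/2}$ satisfies $\zeta''=c\,\zeta/4$. Solutions of this equation are bounded on bounded intervals, so $F$ cannot tend to zero at a finite endpoint of a component. Thus $\zeta$ is a positive solution on all of $\mathbb R$, which forces $c\ge0$.

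It follows that $\xi$ is either a polynomial of degree at most two or a linear combination of $1$ and $e^{\pm\sqrt c\,w_j}$. It is nonconstant and has no zero, so $|\xi|$ grows at least quadratically at one end of the line. Then $\Phi_j=\int dw_j/\xi$ is bounded at that end. This contradicts $\Phi_j(\mathbb R)=\mathbb R$.

So $\xi$ is constant, and by the same argument so is $\eta$. Now (13) gives $\eta/\xi=\beta_2/\beta_1\ne1$. By (11), $\partial_j\ell(w-u)$ is a function of $w$ plus a function of $u$. All its second derivatives therefore vanish, and $\partial_j\ell$ is affine.

*Step 3: coordinates with $U_j=(0,\infty)$.* We first show that $\eta$ is not the restriction of an entire function. Suppose that it is. The integral of $1/\eta$ converges at zero, because $\varphi_j(0+)=0$. Hence $\eta(0)>0$, and

$$\varphi_j(u_j)=(1+o(1))\,u_j/\eta(0)\qquad\text{as }u_j\to0.$$

We have $0<u_j<w_j$ and $\Phi_j=\varphi_j$, and $w_j$ takes arbitrarily small values with positive probability. Letting $w_j\to0$ in (13) gives $\beta_1=\beta_2$, a contradiction.

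If $F(z)\ne0$ at some $z\in U$, then (12), used at $w_j=u_j+z_j$, is a linear equation with constant coefficients for $\eta$ on $(0,\infty)$. Its solutions are entire. Hence $F\equiv0$ on $U$.

Differentiating (11) in $u_j$ now gives $-\eta'(u_j)\,\partial_j\ell(w-u)=\partial_jB(u)$. The function $\eta$ is not constant, since constants are entire. Choosing $u$ with $\eta'(u_j)\ne0$ and varying $w$ shows that $\partial_j\ell$ is constant on $U$.

*Step 4: the channel.* By Steps 2 and 3, $\ell$ is a quadratic polynomial in the coordinates of the first kind plus a linear function of the others. Thus $N$ consists of a Gaussian vector and independent exponential variables.

By Lemma 6.2, $u$ consists of a Gaussian vector and independent gamma variables. The gamma variables have shape $b=1/(\beta_1-1)$ and the same scales as the corresponding exponentials. On the Gaussian coordinates, $u$ equals $w/\beta_1$ plus Gaussian noise independent of $w$. On each other coordinate, $u_j/w_j$ is an independent $\mathrm{Beta}(b,1)$ variable, so $u_j^b$ is uniform on $(0,w_j^b)$. □

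Both kinds of channel occur on whole intervals of $\beta$, by the Gaussian solution and Theorem 3.1. For scalar variables, the source is also determined once the solutions reach the origin of the information curve.

**Corollary 6.4** *Let $X,Y$ be real variables with a regular joint density. The following are equivalent.*

1. *There are aligned exponential solutions of order one for all $\beta$ in an interval, and among them $I(X;T)$ takes arbitrarily small values.*
2. *After smooth changes of $X$ and $Y$ with nonvanishing derivatives, the pair is a correlated bivariate Gaussian, or is $(G_a+E,\,G_a)$ for some $a>0$.*

The proof is given in Appendix C.

## 7. Relation to Other Works

### 7.1 Exact and approximate solutions

The closest work is that of Chechik et al. (2005). The optimality of their encoder among all encoders was proved with the entropy power inequality by Globerson and Tishby (2004). Rey and Roth (2012) carried the solution over to Gaussian copulas, which are coordinatewise reparametrizations of the Gaussian model. Exact solutions for discrete channels go back to Witsenhausen and Wyner (1975).

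For other continuous pairs, Painsky and Tishby (2018) gave Gaussian lower bounds on the information curve. One of their numerical examples is the gamma pair with $a=1$, with the roles of the two variables exchanged. Park et al. (2026) optimized over stable linear encoders for stable variables and showed that the result is not the true optimum.

Piran et al. (2020) observed that IB does not in general preserve exponential form, and changed the objective so that it does. Section 6 keeps the original objective and determines, under the stated assumptions, when exponential solutions persist as $\beta$ varies.

### 7.2 Data processing and entropy inequalities

For sums of independent, identically distributed variables, the inequality of Lemma 4.1 is the strong data processing inequality of Kamath and Nair (2015). It strengthens the maximal correlation formula of Dembo et al. (2001). The convexity argument is a continuous-time form of the one behind the inequalities of Han (1978). The factorization of a gamma variable through a stable law, which underlies (8), is also classical (Shanbhag and Sreehari, 1977).

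The new observation is that one fixed channel, the uniform one, is the bridge of a gamma process for every time ratio $\beta$, in coordinates that depend on $\beta$. This turns a single data processing constant into a whole information curve. It has a precedent in analysis: Bliss (1930) found explicit extremals, for a full range of exponents, in the Hardy-type inequality for the same averaging operator.

In logarithmic coordinates the uniform channel adds exponential noise, and (6) becomes a counterpart of the entropy power inequality for that noise. Let $V$ have finite mean and finite differential entropy $h(V)$, with $\mathbb E e^{-V/b}<\infty$. Take $X=e^{-V}$ and $Y=e^{-V-E}$, and let $Q$ be the law of $G_{b+1}^{\,b}$. Then

$$D(q\|Q)=-h(V)+\beta\,\mathbb EV+\mathbb Ee^{-V/b}+\log\big(b\,\Gamma(b+1)\big),$$

$$D(qW\|QW)=-h(V+E)+\mathbb EV+1+\beta^{-1}\mathbb Ee^{-V/b}+\log\Gamma(b+1).$$

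The moments cancel in (6), leaving

$$\beta\,h(V+E)-h(V)\ \ge\ \beta+\log(\beta-1)+(\beta-1)\log\Gamma\Big(\frac\beta{\beta-1}\Big).$$

Equality holds exactly for the translates of $-b\log G_{b+1}$.

## 8. Discussion

Chechik et al. (2005) expected dimension transitions beyond the Gaussian case. Theorem 3.1 establishes them exactly in a non-Gaussian model, with a nonlinear encoder. They also conjectured that other exponential families admit a parametric treatment. Any such treatment needs parametric fixed points. Theorem 6.3 shows that, for aligned exponential solutions in regular coordinates, the uniform channel is the only new building block that supplies them over a range of $\beta$.

Section 6.1 also bears on their question about latent variable models. Suppose that $X$ accumulates $\beta$ units of data from a Lévy exponential family with a random parameter, and that $Y$ is the first unit. Under the finiteness conditions of Proposition 4.2, the latent parameter is an optimal representation at that $\beta$. In the Gaussian and gamma models, the active coordinates can be read in this way at every $\beta$.

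Three questions remain open. The classification does not cover statistics that mix the coordinates differently at different values of $\beta$. It does not cover curved exponential families, which have more statistics than $T$ has dimensions. Finally, our results concern fixed points, and we have not shown that the IB iteration for the gamma model stays in a parametric family away from them.

## Appendix A. Equality for gamma processes

We complete the proof of Lemma 4.1. Equality implies that the increments over $[0,\beta/2]$ and $[\beta/2,\beta]$ are independent under the new law. Under the old law, each has a positive continuous density on $(0,\infty)^n$. So, with $f=g_{\beta/2}$,

$$g(z+z')=f(z)f(z')\qquad\text{for Lebesgue-almost all }z,z'\in(0,\infty)^n .$$

Both $f$ and $g$ are locally integrable. Integrate in $z'$ against a smooth compactly supported $\chi$ with $\int\chi f>0$. This shows that $f$ agrees almost everywhere with a smooth function.

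The left side is annihilated by $\nabla_z-\nabla_{z'}$ in the sense of distributions. Hence $\nabla f(z)\,f(z')=f(z)\,\nabla f(z')$. Choosing $z'$ with $f(z')>0$ gives $\nabla f=\theta f$ for a constant vector $\theta$. Thus $f$, and with it $g$, is proportional to $e^{\theta\cdot z}$. □

## Appendix B. The support of an aligned solution

Definition 6.1 is unaffected if we change the signs of $t_j,s_j,S_j$ together. It is also unaffected if we add a constant $c$ to $s_j$ and $\beta c$ to $S_j$. We call these changes *normalizations*.

**Lemma B.1** *Under the hypotheses of Theorem 6.3, both solutions can be normalized so that the following hold.*

1. *Under the law $Q\otimes W$ of either solution, its statistics $(u,w)=(s,S)$ have density $\rho(u)e^{\ell(w-u)}$ on $\{u\in U,\ w-u\in U\}$, with $\rho>0$ and $\ell$ smooth.*
2. *The set $U=\prod_jU_j$ is the same for both solutions, and each $U_j$ is $\mathbb R$ or $(0,\infty)$.*
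3. *The changes of coordinates $\varphi_j,\Phi_j$ between the solutions are diffeomorphisms of $U_j$. They are equal and increasing if $U_j=(0,\infty)$.*

**Proof:** Consider one of the solutions, and let $U_j=s_j(J_j)$.

*The density.* As a function of $w$, the normalizer $Z$ is a Laplace transform. It is finite almost everywhere on the open box of values of $w$, so it is smooth and positive there. Thus $(u,w)$ has a smooth positive density on the image of $\Omega$.

By Lemma 6.2, the conditional law of $w-u$ is the same for almost every $u$. The sections of the image of $\Omega$ at fixed $u$ are boxes whose endpoints are continuous in $u$. They therefore all equal $u+D$, for one open box $D=\prod_jD_j$. By continuity, the density factors everywhere as $\rho(u)e^{\ell(w-u)}$, with smooth factors.

*The endpoints.* Let $M_u$ and $M_N$ be the moment generating functions of $u_j$ and $N_j$. Near zero, $M_N=M_u^{\beta-1}$. The Laplace transform of a positive measure is singular at any finite endpoint of its interval of convergence (Widder, 1941). The two functions therefore have the same open interval of convergence, and the identity holds throughout it.

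If this interval is bounded above, then $u_j$ and $N_j$ are both unbounded above. Otherwise, their suprema are the limits of $t^{-1}\log M_u(t)$ and $t^{-1}\log M_N(t)$ as $t\to\infty$. The same reasoning applies at the lower end. In all cases,

$$D_j=(\beta-1)U_j .$$

*The type of $U_j$.* The range of $w_j$ is $U_j+D_j$. A section $u_j+D_j$ reaches neither end of this range if $U_j$ is bounded. It reaches one end if $U_j$ is a half-line, and both ends if $U_j=\mathbb R$. This is a property of $\Omega_j$, so the type of $U_j$ is the same for both solutions.

Suppose that $U_j$ is bounded, and consider the solution with irrational $\beta$. Then $M_u$ and $M_N$ are entire functions of exponential type. Since $u_j$ is not constant, Hadamard's factorization theorem shows that $M_u$ has a complex zero. The identity

$$M_N'/M_N=(\beta-1)M_u'/M_u$$

holds between meromorphic functions. Comparing residues at that zero shows that $\beta-1$ is rational, a contradiction.

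So each $U_j$ is the line or a half-line. In the second case we normalize so that $U_j=(0,\infty)$. Then $D_j=U_j$, and $w_j$ also ranges over $U_j$. This proves parts 1 and 2 and the first assertion of part 3.

Finally, if $U_j=(0,\infty)$, then $\Phi_j$ maps each section $(u_j,\infty)$ onto $(\varphi_j(u_j),\infty)$. Hence $\Phi_j$ is increasing and equals $\varphi_j$. □

## Appendix C. The two scalar models

We prove Corollary 6.4. Statement 2 implies statement 1 by the Gaussian solution of Chechik et al. (2005), and by (8) and (9). In the gamma case the statistics are $s(y)=-y^m$ and $S(x)=-x^m$.

Assume statement 1. By Theorem 6.3, we can choose coordinates in which either $Y$ is $X$ plus standard Gaussian noise, or $Y$ is uniform on $(0,X)$. The proof of that theorem applies to the solution at any $\beta$ in the interval, paired with a different, irrational value.

*The posteriors.* In the Gaussian case, Steps 2 and 4 show that the statistics are affine and that the posteriors are translates of one Gaussian law. Under a posterior, $X$ and $Y$ have squared correlation $1/\beta$, so the posterior variance of $X$ is $b$.

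In the uniform case, the normalized statistics $s$ and $S$ are the same function. By Step 4, the conditional distribution function of $Y$ is $(s(y)/s(x))^b$, and this must equal $y/x$. So $s(y)\propto y^{1/b}$, and the posteriors are laws of multiples of $G_{b+1}^{\,b}$.

Put $V=X$ in the first case and $V=\log X$ in the second. We have shown that

$$V=\Theta+V_b,$$

where $\Theta$ is a function of $T$ and $V_b$ is independent of $T$. The law of $V_b$ is $N(0,b)$ in the first case and that of $b\log G_{b+1}$ in the second.

*The limit.* Take a sequence of solutions with $I(X;T)\to0$, so that $I(V;\Theta)\to0$. The maximum of the density of $V_b$ bounds the density of $V$, and it tends to zero as $b\to\infty$. In the gamma case this follows from Stirling's formula. Hence $b$ stays bounded.

Along a subsequence, $b\to a\in[0,\infty)$ and $V_b\to V_a$ in law, where $V_0=0$. The variables $\Theta=V-V_b$ are tight. Passing to a further subsequence, we obtain $V=\Theta+V_a$ with $\Theta$ independent of $V_a$. By lower semicontinuity of mutual information, $\Theta$ is also independent of $V$.

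The characteristic functions then satisfy $|\phi_V|=|\phi_\Theta||\phi_{V_a}|$ and $|\phi_{V_a}|=|\phi_\Theta||\phi_V|$. So $|\phi_\Theta|=1$ near zero, and $\Theta$ is constant. Since $V$ has a density, $a>0$.

In the first case, $(X,Y)$ is therefore Gaussian. In the second, $(X^{1/a},Y^{1/a})$ is distributed as a constant multiple of $(G_a+E,\,G_a)$. □
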